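\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ploc}{\mathcal{P}_{\rm loc}}
\newcommand{\tp}{\rho_{\rm tp}}
\newcommand{\fl}{\rho_{\rm fl}}
\newcommand{\Ab}{\mathbf{A}}
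\newcommand{\Wb}{\mathbf{W}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\jb}{\mathbf{j}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\omegab}{\boldsymbol\omega}

\title{Sharp Rates for Random Feature Operator Learning\\ with Discontinuous Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random feature methods learn an operator between function spaces by solving one least squares problem. Their algebraic convergence rates rest on assumptions, such as membership of the target in a reproducing kernel Hilbert space, that have not been verified for the standard benchmark of Darcy flow with a discontinuous permeability. We determine the rates for this operator, uniformly in the mesh and in the input distribution. With $N$ tensor-product Cauchy features, the worst-case error is $\exp(-\Theta(\sqrt{\log N}))$, and Gaussian features and radial kernels do no better. We then propose features that read the input along a Cauchy flight. They converge algebraically for coefficients with Lipschitz interfaces. For all coefficients of bounded variation, and for the thresholded Gaussian fields of the benchmark, they converge at the rate $N^{-c/\log\log N}$. On coefficients of bounded variation this rate is optimal up to the value of $c$, even among Fourier models whose frequencies are fully trained. In particular, no choice of frequency distribution places the Darcy operator in the associated reproducing kernel Hilbert space. The upper bounds hold in every dimension and for any contrast. The lower bounds are proved in dimension two.
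\end{abstract}

\section{Introduction}

Many computational tasks require the solution of one partial differential equation (PDE) for a large number of coefficients. Operator learning replaces the repeated solves by a model that is fitted to input-output pairs. The idea goes back to \cite{Chen}, and its best known forms are DeepONet \cite{Lu} and the Fourier Neural Operator \cite{Li}. These models are trained by nonconvex optimization, so their approximation theory does not say what training will find.

Kernel methods \cite{Batlle} and random feature methods \cite{RR,NS} avoid this difficulty. Liao, Needell, and Schaeffer \cite{LNS} proposed a particularly simple version. The input is sampled on a grid, the samples are passed through Fourier features with independent Cauchy frequencies, and only the outer coefficients are trained. The method is competitive on the usual benchmarks, and it was extended to Student's $t$ frequencies and noisy data in \cite{YS}. The error bound in \cite{LNS} contains the Monte Carlo term $N^{-1/2}$. It also contains the fill-in distance of the training inputs in a space whose dimension is the number of grid points, multiplied by the Lipschitz constant of an interpolant. The bounds of \cite{LN} are free of such terms, but they give a rate only when the target lies in the reproducing kernel Hilbert space (RKHS) of the features or in a related interpolation space. As noted in \cite{LNS}, a PDE solution operator need not have this property.

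The general theory does not settle the matter. For Lipschitz or Hölder operators, no method achieves an algebraic rate in the number of samples \cite{KLM,AMP}. Algebraic rates are known for operators that depend holomorphically on a sequence of parameters \cite{CD,ADM}. The closest results to ours are of this parametric or analytic type: Barron regularity of parametric elliptic equations \cite{Cao} and kernel learning of analytic operators \cite{Alberti}. However, the coefficient-to-solution map is holomorphic with respect to the $L^\infty$ norm, and a family of two-valued coefficients with a moving interface is not compact in that norm. The standard Darcy benchmark of \cite{Li,NS,Batlle,LNS} is such a family. Finding practically relevant classes with algebraic sample complexity is listed as an open problem in \cite{BFN}.

In this paper, we determine what Fourier features can achieve for the Darcy operator with discontinuous coefficients. The contributions are as follows, see also Table \ref{tab}.
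\begin{itemize}
\item {\bf Sharp Rate for Tensor-Product Cauchy Features.} With a mesh-independent scaling and a ridge penalty, the features of \cite{LNS} learn the operator at the rate $\exp(-c\sqrt{\log N})$ (Theorem \ref{main}). Only the constant $c$ can be improved. The same obstruction applies to all frequency distributions that are invariant under signed permutations of the grid points, and to the corresponding kernel methods (Theorem \ref{lowsym}).
\item {\bf Cauchy Flight Features.} We propose a sparse frequency distribution that has no tuning parameter and does not depend on the source term, the constitutive law, or the input distribution. For piecewise Hölder coefficients with Lipschitz interfaces, ridge regression reaches accuracy $\varepsilon$ with $\varepsilon^{-O(1)}$ features and samples. For much rougher inputs, including the benchmark distribution, $\varepsilon^{-O(\log\log(1/\varepsilon))}$ suffice (Theorem \ref{main}).
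\item {\bf Optimality.} There is one distribution on coefficients of bounded variation for which every Fourier model needs $\varepsilon^{-c\log\log(1/\varepsilon)}$ terms, whatever its frequencies and coefficients. The same holds for shallow networks with Lipschitz activations and polynomially bounded weights (Theorem \ref{lowall}).
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Frequencies & Regular interfaces ($\Ploc$) & Rough coefficients ($\Pc$)\\ \hline
Tensor-product Cauchy & $\exp(-\Theta(\sqrt{\log N}))$ & $\exp(-\Theta(\sqrt{\log N}))$\\ \hline
Cauchy flight & $O(N^{-c})$ & $N^{-\Theta(1/\log\log N)}$\\ \hline
Best possible & $O(N^{-c})$ & $N^{-\Theta(1/\log\log N)}$\\ \hline
\end{tabular}
\caption{Error of $N$ Fourier features for the two-dimensional Darcy operator, in the worst case over the classes of Definition \ref{classes}, given enough samples and a fine enough grid.}
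\label{tab}
\end{table}

The proofs use several classical tools. The upper bounds start from the Neumann series of the theory of composites \cite{Milton} and end with a leave-one-out argument \cite{Zhang}. Theorem \ref{lowsym} uses a dimension count of the kind found in \cite{Barron,Hsu}. Theorem \ref{lowall} uses the tensor power of a dual certificate, as in communication complexity \cite{LSS}, and its logarithm has the same origin as that of the triangular truncation \cite{KP}. Small inclusion expansions \cite{AK}, coated discs, laminates, and planar duality \cite{Milton} are also standard, and we prove the quantitative versions that we need. The new ingredients are the flight distribution and two constructions that embed hard combinatorial functions in the Darcy operator.

Section \ref{sec:problem} states the problem and describes the features. Section \ref{sec:upper} proves the generalization error bounds, and Section \ref{sec:lower} proves the matching lower bounds.

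{\bf Notations.} We write $[N]=\{1,\dots,N\}$, $D=(0,1)^d$, and $\T=\R^d/2\Z^d$. The torus $\T$ carries the uniform probability measure, and $\|\cdot\|_p$ is the norm of $L^p(\T)$. Differences are denoted by $\delta_hw=w(\cdot+h)-w$. The output space is $\Vc=H^1_0(D;\C)$ with norm $\|\nabla v\|_{L^2(D)}$. For an operator $H$ with values in a Hilbert space, $\|H\|_\mu^2=\E_{u\sim\mu}\|H(u)\|^2$. The constants $c,C>0$ may change from line to line. They depend only on the quantities $d,R,B,s,a,f,\sigma$ introduced below.

\section{Problem Statement}
\label{sec:problem}

Fix $R,B>0$ and $s\in(0,1]$. Let $\Uc$ be the set of Borel functions $u:D\to[-R,R]$. Inputs are extended to $\T$ by even reflection in each variable.

\begin{assumption}
\label{ass}
The target $G:\Uc\to\Vc$ maps $u$ to the weak solution $v$ of
\[
-\operatorname{div}\big(a(u)\nabla v\big)=f\ \text{ in }D,\qquad v=0\ \text{ on }\partial D,
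\]
where $f\in L^2(D)$ and $a:[-R,R]\to(0,\infty)$ is Lipschitz. Neither $a$ nor $f$ is known to the learner.
\end{assumption}

An input distribution is the law $\mu$ of a jointly measurable random field with paths in $\Uc$.

\begin{definition}[{\bf Input Classes}]
\label{classes}
We write $\mu\in\Pc$ if
\[
\E_{u\sim\mu}\|\delta_hu\|_1\le B|h|^s\qquad\text{for all }h\in\R^d .
\]
We write $\mu\in\Ploc$ if, almost surely, for every cube $Q$ of side $\varrho\le2$ and every $h\in\R^d$,
\begin{equation}
\label{loc}
\frac1{|Q|}\int_Q|\delta_hu|\,dx\le B\Big(\frac{|h|}{\varrho}\Big)^s .
\end{equation}
\end{definition}

Clearly $\Ploc\subset\Pc$. For a suitable $B$, condition \eqref{loc} holds for functions that are uniformly $s$-Hölder between a bounded number of uniformly Lipschitz interfaces. The positions and the topology of the interfaces are arbitrary. The class $\Pc$ contains all distributions on a ball of $BV(D)$. It also contains the benchmark distribution, in which $d=2$ and $u$ takes two values according to the sign of $\tilde u\sim GP(0,(-\Delta+9I)^{-2})$, with Neumann boundary conditions. Indeed, the cosine expansion shows that the variance of $\tilde u(x)$ is bounded below and that $\E|\delta_h\tilde u(x)|^2\le C|h|^{2s}$ for each $s<1$. Hence the signs at $x$ and $x+h$ differ with probability at most $C|h|^s$.

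\subsection{Operator learning framework}

Divide $D$ into $n=m^d$ equal cubes. An input $u$ is observed through the vector $\ub\in\R^n$ of its values at their centers. Let $u_n$ be the piecewise constant function with these values, and denote the discretization error by
\[
\eta_n=\E_{u\sim\mu}\|u-u_n\|_1 .
\]
It vanishes if the inputs are pixel images on this grid.

\begin{problem}
Let $(u^{(j)},\xi^{(j)})$, $j\in[M]$, be i.i.d., with $u^{(j)}\sim\mu$, $\E[\xi^{(j)}\mid u^{(j)}]=0$, and $\E\|\xi^{(j)}\|_\Vc^2\le\sigma^2$. Given the vectors $\ub^{(j)}$ and the outputs $v^{(j)}=G(u^{(j)})+\xi^{(j)}$, construct $\hat G$ so that $\|G-\hat G\|_\mu$ is small.
\end{problem}

\subsection{Random Feature Operator Learning}

We draw $\omegab_1,\dots,\omegab_N\in\R^n$ independently from a distribution $\rho$ and use the model of \cite{LNS},
\begin{equation}
\label{model}
\hat G(u)=\sum_{\ell=1}^Nc_\ell\exp(i\langle\omegab_\ell,\ub\rangle),\qquad c_\ell\in\Vc .
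\end{equation}
The coefficients minimize
\begin{equation}
\label{ridge}
\sum_{j=1}^M\|\hat G(u^{(j)})-v^{(j)}\|_\Vc^2+N\sqrt M\sum_{\ell=1}^N\|c_\ell\|_\Vc^2 .
\end{equation}
They are obtained by applying the matrix $(\Ab^*\Ab+N\sqrt M\,\mathbf I)^{-1}\Ab^*$ to the outputs, where $\Ab_{j,\ell}=\exp(i\langle\omegab_\ell,\ub^{(j)}\rangle)$.

We consider two distributions. The \emph{tensor-product Cauchy distribution} $\tp$ has independent Cauchy entries with scaling parameter $1/n$. The second distribution uses the positions of the grid points.

\begin{definition}[{\bf Cauchy Flight Features}]
A sample $\omegab\sim\fl$ is generated by the following independent draws.
\begin{enumerate}[1.,itemsep=0pt]
\item Draw a length $\mathsf k\ge0$ with $\Pbb(\mathsf k=k)=2^{-k-1}$.
\item Draw a random walk $\mathsf j_0=0,\mathsf j_1,\mathsf j_2,\dots$ on $\Z$ whose increments equal $j$ with probability proportional to $1/(1+j^2)$.
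\item Draw $X_1$ uniformly from $\T$, and set $X_{\ell+1}=X_\ell+2^{-\mathsf j_\ell}Z_\ell$, where the $Z_\ell\in\R^d$ have independent standard Cauchy entries.
\item Draw standard Cauchy weights $t_\ell$, and define $\omegab$ by $\langle\omegab,\ub\rangle=\sum_{\ell=1}^{\mathsf k}t_\ell\,u_n(X_\ell)$.
\end{enumerate}
\end{definition}

Thus a flight feature is a tensor-product Cauchy feature of a few grid values, and the selected points form clusters at all scales.

\section{Random Feature Generalization Error}
\label{sec:upper}

\subsection{Set-up and Notations}

Both distributions come from features that do not refer to a mesh. For $\fl$, let $\varphi(u)=\exp(i\sum_{\ell\le\mathsf k}t_\ell u(X_\ell))$. For $\tp$, let $\varphi(u)=\exp(i\int_Du\,d\mathsf L)$, where $\mathsf L$ is Cauchy white noise \cite[Chapter 3]{ST}. This integral is linear in $u$, has the Cauchy distribution with scale $\|u\|_1$, and takes independent values on functions with disjoint supports. In both cases $\varphi(u_n)=\exp(i\langle\omegab,\ub\rangle)$ with $\omegab\sim\rho$.

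The kernel $\Kc(u,u')=\E\,\varphi(u)\overline{\varphi(u')}$ equals $\exp(-\|u-u'\|_1)$ for $\tp$ and $\E\exp(-\sum_{\ell\le\mathsf k}|u-u'|(X_\ell))$ for $\fl$. Since each $X_\ell$ is uniform and $\E\mathsf k=1$, in both cases
\begin{equation}
\label{cont}
\E|\varphi(u)-\varphi(u')|^2=2-2\Kc(u,u')\le2\|u-u'\|_1 .
\end{equation}
For an operator $H$ from $\Uc$ to a separable Hilbert space, define
\[
\|H\|_\rho^2=\min\big\{\E\|\alpha\|^2:\ H(u)=\E[\alpha\,\varphi(u)]\text{ for all }u\in\Uc\big\},
\]
with the value $\infty$ if there is no such $\alpha$. This is the sum of the squared RKHS norms of the coordinates of $H$ in an orthonormal basis. It can therefore be computed from any feature map of $\Kc$ \cite[Theorem 4.21]{SC}.

\subsection{Main Results}

\begin{theorem}[{\bf Generalization Error Bound}]
\label{main}
Let $G$ satisfy Assumption \ref{ass}, and let $\hat G$ be defined by \eqref{model} and \eqref{ridge}. Suppose that $N_*=\min\{N,\sqrt M,1/\eta_n\}\ge16$. Then
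\[
\big(\E\|G-\hat G\|_\mu^2\big)^{1/2}\le C\cdot
\begin{cases}
\exp(-c\sqrt{\log N_*}) &\text{(i) if }\rho=\tp\text{ and }\mu\in\Pc,\\[2pt]
N_*^{-c/\log\log N_*} &\text{(ii) if }\rho=\fl\text{ and }\mu\in\Pc,\\[2pt]
N_*^{-c} &\text{(iii) if }\rho=\fl\text{ and }\mu\in\Ploc .
\end{cases}
\]
The expectation is over the features and the data. The constants do not depend on $\mu$, $n$, $N$, or $M$.
\end{theorem}

\begin{remark}
The same estimator achieves (ii) and (iii), and it does not use $R$, $B$, or $s$. The contrast $\max a/\min a$ is not assumed to be small, although it affects $c$. If the noise is only square integrable in $L^2(D)$, the same proof gives these bounds in the $L^2(D)$ norm.
\end{remark}

\subsection{Approximation Error Bound}

\begin{theorem}[{\bf Bound on Approximation Error}]
\label{approx}
For every integer $K\ge2$, there is an operator $H:\Uc\to\Vc$ with $\|G-H\|_\mu\le Ce^{-cK}$ such that $\log\|H\|_\rho$ is at most $CK^2$, $CK\log K$, and $CK$ in cases (i), (ii), and (iii), respectively.
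\end{theorem}

We first expand $G$ by degree and by scale. After dividing $a$ and $f$ by $\max a$, the function $V=1-a$ takes values in $[0,\theta]$ for some $\theta\in(0,1)$. Extend $V$ to a Lipschitz function on $\R$ supported in a bounded interval $I\supset[-R,R]$, and put $b=V(u)$. The odd extensions of $v$ and $f$ satisfy the equation on $\T$.

Let $P$ be the orthogonal projection of $L^2(\T;\C^d)$ onto gradients. Its symbol is $\xi\xi^\top/|\xi|^2$ for $\xi\in\pi\Z^d\setminus\{0\}$. Let $g=\nabla(-\Delta)^{-1}f\in H^1(\T;\C^d)$. The equation reads $P((1-b)\nabla v)=g$, and hence
\begin{equation}
\label{neumann}
\nabla v=\sum_{k\ge0}W_k(u),\qquad W_k(u)=(Pb)^kg,\qquad\|W_k(u)\|_2\le C\theta^k .
\end{equation}
A fixed bounded linear map from $L^2(\T;\C^d)$ to $\Vc$ sends $\nabla v$ to $v$: restrict to $D$ and project onto $\nabla H_0^1(D)$. It is therefore enough to approximate the series \eqref{neumann}.

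Fix a smooth radial function $0\le\psi\le1$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Let $\Psi_j$ be the multiplier with symbol $\psi(2^{-j}\xi)$, and let $P_j=(\Psi_j-\Psi_{j-1})P$ for $j\ge0$. Then $\sum_{j=0}^LP_j=\Psi_LP$, and
\[
P_jw(x)=\int_{\R^d}\Gamma(z)\,w(x-2^{-j}z)\,dz=\int_\T\Gamma_j(x-y)\,w(y)\,dy .
\]
Here $\Gamma$ is a fixed matrix-valued Schwartz function, and $\|\Gamma_j\|_2\le C2^{dj/2}$ by Parseval's identity. For a sequence $\jb=(j_0,\dots,j_k)$ of nonnegative integers, define
\[
W_\jb(u)=P_{j_k}bP_{j_{k-1}}b\cdots bP_{j_0}g,\qquad|\jb|=j_0+\sum_{\ell=1}^k|j_\ell-j_{\ell-1}| .
\]
The next two lemmas give the cost of one such term and show which terms can be dropped.

\begin{lemma}[{\bf Norm of One Term}]
\label{cost}
For every $\jb=(j_0,\dots,j_k)$,
\begin{align*}
\|W_\jb\|_{\tp}&\le C^{k+1}\sqrt{k!}\;2^{d(j_1+\dots+j_k)/2},\\
\|W_\jb\|_{\fl}&\le C^{k+1}\,2^{dj_k/2}\,(1+j_0)\prod_{\ell=1}^k\big(1+|j_\ell-j_{\ell-1}|\big).
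\end{align*}
\end{lemma}

\begin{proof}
For $k\ge1$ we have $W_\jb(u)(y)=\int_{\T^k}F_\jb(y,x)\prod_\ell V(u(x_\ell))\,dx$, where
\[
F_\jb(y,x)=\Gamma_{j_k}(y-x_k)\,\Gamma_{j_{k-1}}(x_k-x_{k-1})\cdots\Gamma_{j_1}(x_2-x_1)\,P_{j_0}g(x_1).
\]
Integrating successively in $y,x_k,\dots,x_1$ gives $\|F_\jb\|_{L^2}\le C^{k+1}2^{d(j_1+\dots+j_k)/2}$.

For $\tp$, let $S_u(x,t)=\operatorname{sign}(u(x)-t)$ on $\T\times I$. Then $\langle S_u,S_{u'}\rangle=|I|-2\|u-u'\|_1$, so
\[
\Kc(u,u')=e^{-|I|/2}\sum_{k\ge0}\frac{\langle S_u^{\otimes k},S_{u'}^{\otimes k}\rangle}{2^kk!}.
\]
Consequently, the operator that integrates a kernel $F$ against $S_u^{\otimes k}$ has norm at most $e^{|I|/4}\sqrt{2^kk!}\,\|F\|_{L^2}$. Since $V(u(x))=\frac12\int_IS_u(x,t)V'(t)\,dt$, the operator $W_\jb$ has this form with $F=F_\jb\otimes(V'/2)^{\otimes k}$. For $k=0$ we take $F=P_{j_0}g$. This proves the first bound.

For $\fl$, write $V(y)=\int\hat V(t)e^{ity}dt=\E[\beta(t_1)e^{it_1y}]$ with $\beta(t)=\pi(1+t^2)\hat V(t)$. We have $\E|\beta(t_1)|^2<\infty$ because $V\in H^1(\R)$. Let $\tilde\Gamma$ be $\Gamma$ divided by the density of $Z_1$, which is a bounded function. Let $E$ be the event that $\mathsf k=k$ and $\mathsf j_\ell=j_\ell$ for $1\le\ell<k$. Since $1+j_1\le(1+j_0)(1+|j_1-j_0|)$,
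\[
\Pbb(E)^{-1/2}\le C^{k+1}(1+j_0)\prod_{\ell=1}^k(1+|j_\ell-j_{\ell-1}|).
\]
For $k\ge1$, set
\[
\alpha=\frac{\one_E}{\Pbb(E)}\,\Gamma_{j_k}(\cdot-X_k)\,\tilde\Gamma(Z_{k-1})\cdots\tilde\Gamma(Z_1)\,P_{j_0}g(X_1)\prod_{\ell=1}^k\beta(t_\ell).
\]
In $\E[\alpha\varphi(u)]$, averaging over the weights $t_\ell$ produces $\prod_\ell b(X_\ell)$. Given $E$, the point $X_k$ is uniform and independent of $Z_1,\dots,Z_{k-1}$, and $X_\ell=X_{\ell+1}-2^{-j_\ell}Z_\ell$. Averaging over $Z_1,\dots,Z_{k-1},X_k$, in this order, therefore applies $P_{j_1},\dots,P_{j_k}$. Thus $\E[\alpha\varphi(u)]=W_\jb(u)$. Moreover, $\E\|\alpha\|_2^2\le C^{k+1}2^{dj_k}/\Pbb(E)$. For $k=0$ we take $\alpha=2\cdot\one_EP_{j_0}g$.
\end{proof}

\begin{lemma}[{\bf Truncation of Scales}]
\label{trunc}
Let $k,L\ge0$. With sums over sequences $\jb=(j_0,\dots,j_k)$,
\begin{align}
\Big\|W_k-\sum_{\max\jb\le L}W_\jb\Big\|_\mu&\le C^{k+1}2^{-sL/(d+2)}&&\text{if }\mu\in\Pc,\label{t1}\\
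\Big\|W_k-\sum_{|\jb|\le L}W_\jb\Big\|_\mu&\le C^{k+1}2^{-sL/4}&&\text{if }\mu\in\Ploc.\label{t2}
\end{align}
\end{lemma}

\begin{proof}
The sum in \eqref{t1} is $W_k^L=(\Psi_LPb)^k\Psi_Lg$. The identity
\[
W_k-W_k^L=(\mathrm{Id}-\Psi_L)W_k+\Psi_LPb\,(W_{k-1}-W_{k-1}^L)
\]
gives $\|W_k-W_k^L\|_2\le\sum_{\ell\le k}\|(\mathrm{Id}-\Psi_L)W_\ell\|_2$. By Sobolev embedding, $g\in L^{2+4/d}$. The Riesz transforms, and hence $P$, are bounded on this space, so $\|W_\ell\|_{2+4/d}\le C^{\ell+1}$. Since $P$ commutes with translations, Hölder's inequality yields
\[
\|\delta_hW_\ell\|_2\le\|\delta_hW_{\ell-1}\|_2+\|\delta_hb\|_{d+2}\,\|W_{\ell-1}\|_{2+4/d}.
\]
We also have $\|\delta_hg\|_2\le C|h|$ and $\|\delta_hb\|_{d+2}\le C\|\delta_hu\|_1^{1/(d+2)}$. By Jensen's inequality,
\[
\|\delta_hW_\ell\|_\mu\le C^{\ell+1}\big(|h|+|h|^{s/(d+2)}\big).
\]
Finally, $(\Psi_L-\mathrm{Id})w$ is the integral of $\delta_{2^{-L}z}w$ against a fixed Schwartz function of $z$. Minkowski's inequality gives \eqref{t1}.

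For \eqref{t2}, let $u$ satisfy \eqref{loc}, and let $\Pi_j$ be the projection onto the frequencies $2^{j-1}\le|\xi|\le2^{j+1}$. We claim that
\begin{equation}
\label{ao}
\|\Pi_jb\,\Pi_{j'}\|_{L^2\to L^2}\le C2^{-s|j-j'|/2}.
\end{equation}
By taking adjoints we may assume $j\ge j'$. Let $w=\Pi_{j'}w$, and let $h$ range over the $d$ coordinate vectors of length $2^{-j}$. By Parseval's identity,
\[
\|\Pi_j(bw)\|_2\le C\max_h\|\delta_h(bw)\|_2\le C\max_h\big(\|\delta_hw\|_2+\|w\,\delta_hb\|_2\big).
\]
The first term is at most $C2^{j'-j}\|w\|_2$. For the second, partition $\T$ into cubes $Q$ of side $2^{-j'}$. Condition \eqref{loc} and the Sobolev inequality on each cube give
\[
\|w\,\delta_hb\|_2^2\le C2^{-s(j-j')}\sum_Q|Q|\sup_Q|w|^2\le C2^{-s(j-j')}\sum_{\ell=0}^d4^{-j'\ell}\|\nabla^\ell w\|_2^2\le C2^{-s(j-j')}\|w\|_2^2 .
\]
This proves \eqref{ao}. Since $P_j=\Pi_jP_j\Pi_j$ and $\|P_{j_0}g\|_2\le C2^{-j_0}$, it follows that $\|W_\jb(u)\|_2\le C^{k+1}2^{-s|\jb|/2}$. Now \eqref{t2} follows from $\sum_\jb2^{-s|\jb|/4}\le C^{k+1}$.
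\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
Sum the terms $W_\jb$ with $k\le K$, subject to $\max\jb\le L$ in cases (i) and (ii), and to $|\jb|\le L$ in case (iii). By \eqref{neumann} and Lemma \ref{trunc}, the error is at most $C\theta^K+C^K2^{-cL}$. This is at most $Ce^{-cK}$ when $L$ is a sufficiently large constant multiple of $K$.

In cases (i) and (ii), there are at most $(K+1)(L+1)^{K+1}$ terms. By Lemma \ref{cost}, each has norm at most $e^{CK^2}$ in case (i) and $e^{CK\log K}$ in case (ii). In case (iii), the number of terms of degree $k$ is at most $2^L\sum_\jb2^{-|\jb|}\le2^L3^{k+1}$. Each has $j_k\le L$, and so its norm is at most $C^{k+1}2^{dL/2}e^L\le e^{CK}$. The triangle inequality completes the proof.
\end{proof}

\subsection{Estimation Error Bound}

\begin{theorem}[{\bf Bound on Estimation Error}]
\label{est}
For $\rho\in\{\tp,\fl\}$ and every $H:\Uc\to\Vc$ with $\|H\|_\rho<\infty$,
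\[
\E\|G-\hat G\|_\mu^2\le C\Big(\|G-H\|_\mu^2+\frac{\|H\|_\rho^2+\sigma^2}{N_*}\Big).
\]
\end{theorem}

\begin{proof}
Let $\alpha$ attain the minimum in the definition of $\|H\|_\rho$, and generate the frequencies from independent copies $(\alpha_\ell,\varphi_\ell)$ of $(\alpha,\varphi)$. Let $H^*$ be the model \eqref{model} with coefficients $c_\ell^*=\alpha_\ell/N$. Then $H^*(u)$ has mean $H(u_n)$ and variance at most $\|H\|_\rho^2/N$. By \eqref{cont}, $\|H(u)-H(u_n)\|^2\le2\|H\|_\rho^2\|u-u_n\|_1$. Therefore
\begin{equation}
\label{mc}
\E\|G-H^*\|_\mu^2\le2\|G-H\|_\mu^2+\Big(4\eta_n+\frac1N\Big)\|H\|_\rho^2,\qquad\E\,N\sum_\ell\|c_\ell^*\|^2=\|H\|_\rho^2 .
\end{equation}

Condition on $(\alpha_\ell,\varphi_\ell)_{\ell\in[N]}$. Add one independent sample, and minimize \eqref{ridge} over all $M+1$ samples with the same penalty $N\sqrt M$. Let $\Ab_j$ be the $j$-th row of the enlarged feature matrix, and let $\Ab_{-j}$ consist of the other rows. By the Sherman--Morrison formula, leaving out sample $j$ multiplies the residual at that sample by
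\[
1+\Ab_j\big(\Ab_{-j}^*\Ab_{-j}+N\sqrt M\,\mathbf I\big)^{-1}\Ab_j^*\le1+M^{-1/2}.
\]
Each leave-one-out residual has mean square $\E\|G-\hat G\|_\mu^2+\E\|\xi^{(1)}\|^2$. The sum of the squared residuals of the full fit is at most the objective evaluated at $(c_\ell^*)$. Averaging over $j$ gives
\[
\E\|G-\hat G\|_\mu^2+\E\|\xi^{(1)}\|^2\le(1+M^{-1/2})^2\Big(\|G-H^*\|_\mu^2+\E\|\xi^{(1)}\|^2+\frac N{\sqrt M}\sum_\ell\|c_\ell^*\|^2\Big).
\]
The result follows from $(1+M^{-1/2})^2\le1+3M^{-1/2}$ and \eqref{mc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For bounded $N_*$, apply Theorem \ref{est} with $H=0$. Otherwise, take the largest $K$ for which Theorem \ref{approx} guarantees $\|H\|_\rho\le N_*^{1/4}$. In the three cases, $K$ is at least $c\sqrt{\log N_*}$, $c\log N_*/\log\log N_*$, and $c\log N_*$, respectively. Theorem \ref{est} bounds the error by $C(e^{-cK}+N_*^{-1/4})$.
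\end{proof}

\section{Lower Bounds for Random Feature Operator Learning}
\label{sec:lower}

In this section $d=2$, $a(u)=e^u$, and $f=1$, as in the benchmark. The parameters $R,B,s$ remain arbitrary.

\subsection{Main Results}

We call a random vector in $\R^n$, or a random function on $\R^n$, \emph{symmetric} if its law is invariant under permutations and sign changes of the coordinates. Tensor-product Cauchy, Gaussian, and multivariate Student's $t$ frequencies are symmetric for every scaling parameter. So are all radial kernels and the $\ell_1$ Laplace kernel.

\begin{theorem}[{\bf Lower Bound for Symmetric Features and Kernels}]
\label{lowsym}
For every sufficiently large $N$ and every grid, there is a distribution $\mu\in\Ploc$ on two-valued inputs with the following property. Let $\varphi_1,\dots,\varphi_N$ be either
\begin{enumerate}[(a),itemsep=0pt]
\item $\varphi_\ell(u)=\exp(i\langle\omegab_\ell,\ub\rangle)$, where the $\omegab_\ell$ are independent and symmetric, or
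\item $\varphi_\ell(u)=\Kc(\ub-\ub^{(\ell)})$, where $\Kc$ is a symmetric random function and the $u^{(\ell)}\sim\mu$ are independent of each other and of $\Kc$.
\end{enumerate}
Then
\[
\E\inf_{c_1,\dots,c_N\in\Vc}\Big\|G-\sum_{\ell=1}^Nc_\ell\varphi_\ell\Big\|_\mu^2\ge\exp(-C\sqrt{\log N}).
\]
\end{theorem}

\begin{theorem}[{\bf Lower Bound for Arbitrary Features}]
\label{lowall}
There is a distribution $\mu_*\in\Pc$, supported on countably many piecewise smooth inputs of total variation at most $B$, such that for all sufficiently large $N$,
\[
\Big\|G-\sum_{\ell=1}^Nc_\ell\exp(i\,\omega_\ell(\cdot))\Big\|_{\mu_*}\ge N^{-C/\log\log N}
\]
for all $c_\ell\in\Vc$ and all linear functionals $\omega_\ell$ on the bounded Borel functions. The same bound holds for $\sum_{\ell\le N}c_\ell\,\varsigma_\ell(\omega_\ell(\cdot))$ with arbitrary $1$-Lipschitz functions $\varsigma_\ell$, provided that $\|c_\ell\|_{L^2(D)}\le N$ and $|\omega_\ell(u)|\le N\sup|u|$.
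\end{theorem}

\begin{remark}
A model trained by ridge regression or min-norm interpolation on $M$ samples is a combination of $M$ translates of its empirical kernel. Hence Theorem \ref{lowsym} shows that Theorem \ref{main}(i) is sharp in both $N$ and $M$, up to the constant in the exponent. Theorem \ref{lowall} shows that Theorem \ref{main}(ii) is sharp in $N$ in the same sense.
\end{remark}

\begin{remark}
A representation $G(u)=\E[\alpha\exp(i\omega(u))]$ with $\E\|\alpha\|^2<\infty$ would give the rate $N^{-1/2}$ by sampling. By Theorem \ref{lowall}, there is no such representation on a ball of $BV(D)$, for any law of $\omega$. The obstruction is specific to shallow models. By \eqref{neumann} and \eqref{t1}, accuracy $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ layers, each consisting of a pointwise product and a Fourier multiplier with $\varepsilon^{-O(1)}$ modes.
\end{remark}

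We prove both theorems for the scalar quantity
\[
F(u)=\int_DG(u)\,dx .
\]
This suffices because integration is a linear functional of norm at most one on both $\Vc$ and $L^2(D)$. In particular, the lower bounds also hold for the $L^2(D)$ error. Throughout, $\tau>0$ is a fixed small amplitude with $2\tau\le R$ and $4\tau\le B$, and
\[
z_0=\frac{1-e^\tau}{1+e^\tau}.
\]

\subsection{Small Inclusions}

Let $\B$ be the open unit disc. For $U:\B\to[-R,R]$ and a unit vector $\eb$, define
\[
\Ec(U,\eb)=\min\Big\{\int_\B e^U|\nabla w|^2dy:\ w=\eb\cdot y\text{ on }\partial\B\Big\}.
\]

\begin{definition}[{\bf Polarizability}]
The inclusion $U$ has polarizability $z\in(-1,1)$ up to $\varepsilon\ge0$ if, for all unit vectors $\eb$,
\[
\Ec(U,\eb)\le\pi\frac{1-z}{1+z}+\varepsilon,\qquad\Ec(-U,\eb)\le\pi\frac{1+z}{1-z}+\varepsilon .
\]
\end{definition}

Both conditions are upper bounds, so they can be verified with test functions. By duality, they determine the effect of the inclusion from both sides. Let $v_0=G(0)$, and fix a closed square $D_0\subset D$ on which $\nabla v_0\ne0$.

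\begin{lemma}[{\bf Effect of Small Inclusions}]
\label{incl}
Suppose that the discs of radius $\delta$ centered at $x_1,\dots,x_J$ are disjoint and contained in $D_0$, and let $r\le\delta/2$. Let $U_p$ have polarizability $z_p$ up to $\varepsilon$. Set $u(x)=U_p((x-x_p)/r)$ for $|x-x_p|<r$, and $u=0$ elsewhere. Then
\[
\Big|F(u)-F(0)-2\pi r^2\sum_{p=1}^Jz_p|\nabla v_0(x_p)|^2\Big|\le CJr^2\Big(\varepsilon+r+\frac{r^2}{\delta^2}\Big).
\]
\end{lemma}

\begin{proof}
For a vector field $\gb$ and real $\psi\in H^1_0(D)$, put
\[
\mathcal I(u,\gb,\psi)=\int_D(1-e^u)|\gb+\nabla\psi|^2-|\nabla\psi|^2\,dx .
\]
The Dirichlet and Thomson principles state that
\[
F(u)=\max_{w\in H_0^1}\int_D2w-e^u|\nabla w|^2\,dx=\min_{-\operatorname{div}\mathbf f=1}\int_De^{-u}|\mathbf f|^2\,dx .
\]
Let $\perp$ denote rotation by $\pi/2$. Testing with $w=v_0+\psi$ and $\mathbf f=\nabla v_0-\nabla^\perp\psi'$ gives
\[
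\mathcal I(u,\nabla v_0,\psi)\le F(u)-F(0)\le-\mathcal I(-u,\nabla^\perp v_0,\psi').
\]
Note that $-U_p$ has polarizability $-z_p$ up to $\varepsilon$. It therefore suffices to find, for $\gb\in\{\nabla v_0,\nabla^\perp v_0\}$, a function $\psi$ such that $\mathcal I(u,\gb,\psi)\ge2\pi r^2\sum_pz_p|\gb(x_p)|^2$ up to the stated error.

Fix $p$, and write $z=z_p$ and $\eb=\gb(x_p)/|\gb(x_p)|$. Let $w$ attain $\Ec(U_p,\eb)$. Let $\chi$ be a smooth cutoff that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Define
\[
\psi_p(y)=\begin{cases}(1+z)w(y)-\eb\cdot y,&|y|<1,\\ z\,\chi(r|y|/\delta)\,\eb\cdot y/|y|^2,&|y|\ge1,\end{cases}
\]
and let $\psi(x)=\sum_pr|\gb(x_p)|\,\psi_p((x-x_p)/r)$. The summands have disjoint supports. Since $\|\nabla w\|_{L^2(\B)}\le C$, replacing $\gb$ by $\gb(x_p)$ in the $p$-th inclusion changes $\mathcal I$ by $O(r^3)$. After this replacement, and in units of $r^2|\gb(x_p)|^2$, the interior of the inclusion contributes
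\[
-(1+z)^2\Ec(U_p,\eb)+2\pi(1+z)-\pi\ge2\pi z+\pi z^2-4\varepsilon ,
\]
where we used $\int_\B\nabla w=\pi\eb$. The exterior contributes $-\pi z^2+O(r^2/\delta^2)$. Adding these terms and summing over $p$ proves the lemma.
\end{proof}

We recall the classical formula for coated discs. If $U$ is radial and takes constant values on finitely many layers, then the minimizer has the form $w=\phi(|y|)\,\eb\cdot y/|y|$. The function $\kappa(\varrho)=e^U\varrho\phi'(\varrho)/\phi(\varrho)$ is continuous, equals $e^U$ in the central disc, and satisfies $\Ec(U,\eb)=\pi\kappa(1)$. In each layer, $\phi$ is a combination of $\varrho$ and $1/\varrho$, and so
\begin{equation}
\label{coat}
\varrho^2\,\frac{e^U-\kappa(\varrho)}{e^U+\kappa(\varrho)}\quad\text{is constant in each layer.}
\end{equation}
Replacing $U$ by $-U$ replaces $\kappa$ by $1/\kappa$. Thus $U$ has polarizability $(1-\kappa(1))/(1+\kappa(1))$, with $\varepsilon=0$.

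\subsection{Symmetric Features}

We first construct an inclusion in which $k$ rings interact with a strength that is only exponentially small in $k$.

\begin{lemma}[{\bf Nested Rings}]
\label{rings}
There is $q\in(0,1/4]$, depending only on $\tau$, with the following property. Let $\varrho_i=(\sqrt q/2)^{i-1}$ and $\mathcal R_i=\{\varrho_i/2<|y|<\varrho_i\}$. For $\epsilon\in\{0,1\}^k$, let $z(\epsilon)$ be the polarizability of $\tau\sum_{i\le k}\epsilon_i\one_{\mathcal R_i}$. Then
\[
\Big|2^{-k}\sum_\epsilon z(\epsilon)\prod_{i=1}^k(2\epsilon_i-1)\Big|\ge c^k .
\]
\end{lemma}

\begin{proof}
We follow $z=(1-\kappa)/(1+\kappa)$ outward from the center. We have $(e^\tau-\kappa)/(e^\tau+\kappa)=\mathsf m(z)$, where $\mathsf m(z)=(z-z_0)/(1-z_0z)$. By \eqref{coat}, a gap between two rings multiplies $z$ by $q$, and the ring $\mathcal R_i$ applies $T_{\epsilon_i}$, where
\[
T_0(z)=z/4,\qquad T_1(z)=\mathsf m^{-1}(\mathsf m(z)/4).
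\]
Both are holomorphic maps of the complex unit disc into itself. Moreover,
\[
T_1(0)=\frac{3z_0}{4-z_0^2}\ne0,\qquad T_1'(0)=\frac14\Big(\frac{1-z_0^2}{1-z_0^2/4}\Big)^2=\frac14-\gamma_0\quad\text{with }0<\gamma_0<\frac14 .
\]
Take $q=\gamma_0^2/32$, and define $\Lc h(z)=h(T_1(qz))-h(T_0(qz))$. The sum in the statement, without the factor $2^{-k}$, is $(\Lc^k\mathrm{id})(0)$.

Call a holomorphic function $h$ on the unit disc \emph{admissible} if $h'(0)\ne0$ and $|h'(z)-h'(0)|\le\frac{\gamma_0}2|h'(0)|$ for all $z$. Suppose that $h$ is admissible, normalized so that $h'(0)=1$, and let $\tilde h=(h\circ T_1-h\circ T_0)'$. Then $|\tilde h(0)|\ge\gamma_0/2$. For $|z|\le1/2$, the Schwarz--Pick lemma gives $|T_1'(z)|\le4/3$, and hence $|\tilde h(z)|\le2$. By the Schwarz lemma, for $|z|<1$,
\[
|\tilde h(qz)-\tilde h(0)|\le8q\le\tfrac{\gamma_0}2|\tilde h(0)| .
\]
Since $(\Lc h)'(z)=q\tilde h(qz)$, the function $\Lc h$ is admissible and $|(\Lc h)'(0)|\ge q\gamma_0/2$.

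By induction, $h=\Lc^{k-1}\mathrm{id}$ is admissible with $|h'(0)|\ge(q\gamma_0/2)^{k-1}$. Finally, $|\Lc h(0)|=|h(T_1(0))-h(0)|\ge\frac12|h'(0)||T_1(0)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowsym}]
The idea is to use many copies of this inclusion. A symmetric feature has no information about which rings belong to the same copy.

Let $k=\lceil\sqrt{\log_2(2N)}\rceil$ and $J=2^k$, so that $J^k\ge2N$. Let $\delta=c/J$ and $r=r_0^k$, where $r_0<1/4$ is a small constant. We place centers $x_1,\dots,x_J$ on a horizontal line, as required by Lemma \ref{incl}, so that the number of grid points in $x_p+r\mathcal R_i$ does not depend on $p$. If the grid spacing $1/m$ is at most $J^{-2}$, we space the centers by a multiple of $1/m$. Otherwise we choose the line at distance at least $cJ^{-2}>r$ from all grid points, and all these numbers are zero. Let $\mu$ be the law of
\[
u_\epsilon=\tau\sum_{i\le k,\;p\le J}\epsilon_{i,p}\one_{x_p+r\mathcal R_i},\qquad\epsilon\text{ uniform in }\{0,1\}^{k\times J}.
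\]

We check that $\mu\in\Ploc$. Within one inclusion, successive radii decrease by a factor of at least two. Its circles therefore have total length at most $C\min(\varrho,r)$ in any disc of radius $\varrho$. Such a disc meets at most $C(1+\varrho/\delta)$ inclusions, so it contains interfaces of total length at most $C\varrho$. For a square $Q$ of side $\varrho\le2$, it follows that $|Q|^{-1}\int_Q|\delta_hu_\epsilon|\le C\tau\min(|h|/\varrho,1)$. The constants here are absolute, so \eqref{loc} holds when $\tau$ is small.

Let $\chi_*(\epsilon)=\prod_{i\le k}(2\epsilon_{i,1}-1)$, and regard $F$ as a function of $\epsilon$. Only the first inclusion contributes to the correlation of $\chi_*$ with the main term in Lemma \ref{incl}. For small $r_0$, Lemma \ref{rings} gives
\begin{equation}
\label{walsh}
|\E_\epsilon[F\chi_*]|\ge r^2\big(c^k-CJ(r+J^2r^2)\big)\ge e^{-Ck}.
\end{equation}

Let $\mathcal G$ be the group generated by the flips of single bits $\epsilon_{i,p}$ and by the permutations of $p$ for one fixed $i$. By the choice of the centers, each $\mathsf g\in\mathcal G$ acts on the sampled inputs by $\ub_{\mathsf g\epsilon}=\mathbf O\ub_\epsilon+\mathbf a$, where $\mathbf O$ is a signed permutation matrix and $\mathbf a$ is a fixed vector. Hence
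\[
e^{i\langle\omegab,\ub_{\mathsf g\epsilon}\rangle}=e^{i\langle\omegab,\mathbf a\rangle}e^{i\langle\mathbf O^\top\omegab,\ub_\epsilon\rangle},\qquad\Kc(\ub_{\mathsf g\epsilon}-\ub_{\epsilon'})=\Kc\big(\mathbf O(\ub_\epsilon-\ub_{\mathsf g^{-1}\epsilon'})\big).
\]
In both cases (a) and (b), the law of $\mathcal S=\operatorname{span}(\varphi_1,\dots,\varphi_N)\subset L^2(\mu)$ is thus invariant under $\mathcal G$.

Let $\bar\Pi$ be the expectation of the orthogonal projection onto $\mathcal S$. It commutes with the bit flips, so it is diagonal in the Walsh basis. Its diagonal entries lie in $[0,1]$ and have sum at most $N$. It also commutes with the permutations, which map $\chi_*$ to $J^k$ different Walsh functions. Its entry at $\chi_*$ is therefore at most $N/J^k\le1/2$. By \eqref{walsh},
\[
\E\operatorname{dist}(F,\mathcal S)^2=\langle F,(\mathrm{Id}-\bar\Pi)F\rangle\ge\tfrac12|\E_\epsilon[F\chi_*]|^2\ge\exp(-C\sqrt{\log N}).\qedhere
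\]
\end{proof}

\subsection{Arbitrary Features}

On inputs of the form $u'_\pb+u''_\qb$, a sum of $N$ Fourier features is a matrix of rank at most $N$ in the indices $(\pb,\qb)$. We construct inputs for which $F$ is close to an affine function of a $k$-fold tensor power, and we show that this tensor power is far from all matrices of rank $k^k$.

We use the coordinates $X=(t,\phi)$ defined by $y=e^{-t}(\cos\phi,\sin\phi)$. They map the punctured disc conformally onto a half-cylinder and preserve the energy $\int e^U|\nabla w|^2$. Let $\mathcal C_i$ be the ring $i-1\le t\le i$.

Let $A(X,\vartheta)$ be a field of positive definite matrices that is $2\pi$-periodic in $\vartheta$, and let $\langle\cdot\rangle$ denote the mean over $\vartheta$. The \emph{laminate} of $A$ in a unit direction $\nb$ is the symmetric matrix $\bar A(X)$ given by
\begin{equation}
\label{lam}
\bar A\eta\cdot\eta=\min_{\langle\beta\rangle=0}\big\langle A(\eta+\beta\nb)\cdot(\eta+\beta\nb)\big\rangle,\qquad\eta\in\R^2,
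\end{equation}
where $\beta$ ranges over scalar periodic functions of $\vartheta$.

\begin{lemma}[{\bf Test Functions for Laminates}]
\label{laminate}
Let $A$ be smooth on $\mathcal C_i\times\R$, with eigenvalues in $[1/C_0,C_0]$ and $|\nabla_XA|\le Y$, where $Y\ge1$. Let $\zeta\in\Z^2$, $|\zeta|\ge4$, and $\nb=\zeta/|\zeta|$. For every smooth $w$ on $\mathcal C_i$, there is a smooth $w^\zeta$ with the same boundary values such that
\[
\int_{\mathcal C_i}A(X,\zeta\cdot X)\nabla w^\zeta\cdot\nabla w^\zeta\le\int_{\mathcal C_i}\bar A\nabla w\cdot\nabla w+\frac{C_1Y^2\|w\|_{C^2}^2}{|\zeta|},
\]
where $C_1$ depends only on $C_0$. If $A$ does not depend on $X$, then $\|w^\zeta\|_{C^2}\le C_2|\zeta|\,\|w\|_{C^3}$, where $C_2$ depends only on $A$.
\end{lemma}

\begin{proof}
Write $A_\nb=A\nb\cdot\nb$. The minimizer in \eqref{lam} is
\[
\beta=\frac1{A_\nb}\Big(\frac{\langle A\eta\cdot\nb/A_\nb\rangle}{\langle1/A_\nb\rangle}-A\eta\cdot\nb\Big)=\partial_\vartheta\boldsymbol\psi\cdot\eta ,
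\]
where $\boldsymbol\psi(X,\vartheta)$ is a periodic vector field that vanishes at $\vartheta=0$. Both $\boldsymbol\psi$ and $\partial_\vartheta\boldsymbol\psi$ are $O(1)$, and their gradients in $X$ are $O(Y)$. Let $\chi(t)$ be a smooth cutoff that vanishes at the two ends of the ring, equals $1$ at distance at least $1/|\zeta|$ from them, and satisfies $\chi^{(j)}=O(|\zeta|^j)$ for $j\le2$. Set
\[
w^\zeta=w+|\zeta|^{-1}\chi(t)\,\boldsymbol\psi(X,\zeta\cdot X)\cdot\nabla w .
\]
The bound on $\|w^\zeta\|_{C^2}$ follows by differentiation.

The gradient of $w^\zeta$ equals $\nabla w+(\partial_\vartheta\boldsymbol\psi\cdot\nabla w)\nb$ plus two remainders. The first is $O(Y\|w\|_{C^2}/|\zeta|)$. The second is $O(\|w\|_{C^2})$ and is supported on a set of area $O(1/|\zeta|)$. Up to the allowed error, the energy is therefore $\int\Phi(X,\zeta\cdot X)\,dX$, where $\langle\Phi\rangle=\bar A\nabla w\cdot\nabla w$ and $|\Phi|+|\nabla_X\Phi|=O(Y\|w\|_{C^2}^2)$. Let $\Xi(X,\vartheta)=\int_0^\vartheta(\Phi-\langle\Phi\rangle)$, which is periodic in $\vartheta$. At $\vartheta=\zeta\cdot X$,
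\[
\Phi-\langle\Phi\rangle=|\zeta|^{-1}\big(\nb\cdot\nabla[\Xi(X,\zeta\cdot X)]-\nb\cdot\nabla_X\Xi\big).
\]
By the divergence theorem, the integral of the right-hand side is $O(Y\|w\|_{C^2}^2/|\zeta|)$.
\end{proof}

Let $\Lambda\ge4$ be an integer. For $\pb=(p_1,\dots,p_k)$ and $\qb=(q_1,\dots,q_k)$ with $p_i,q_i\in[\Lambda]^2$, define
\begin{equation}
\label{beats}
U_{\pb,\qb}(X)=\begin{cases}\tau\cos(\Lambda^9t+\Lambda p_i\cdot X)+\tau\cos(\Lambda^9t+\Lambda q_i\cdot X),&i-1<t\le i,\ i\in[k],\\ \tau,&t>k .\end{cases}
\end{equation}
In each ring, the two waves produce a beat pattern in the direction $q_i-p_i$. The next lemma shows that the effects of the rings multiply.

\begin{lemma}[{\bf Product Formula}]
\label{product}
There is a continuous function $\lambda:\R^2\setminus\{0\}\to(0,1)$, homogeneous of degree zero and depending only on $\tau$, such that $\lambda(1,0)\ne\lambda(0,1)$ and the following holds. If $p_i\ne q_i$ for all $i$, then $U_{\pb,\qb}$ has polarizability $z_0\prod_{i=1}^k\lambda(q_i-p_i)$ up to $Ck/\Lambda$.
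\end{lemma}

\begin{proof}
On $\mathcal C_i$, let $\xi_i=q_i-p_i$, and let $U(X,\vartheta)$ be the expression \eqref{beats} with $\Lambda^9t$ replaced by $\vartheta$. As a function of $\vartheta$, it is a sinusoid with amplitude $2\tau|\cos(\Lambda\xi_i\cdot X/2)|$. Hence
\[
\langle e^U\rangle=\langle e^{-U}\rangle=h(\Lambda\xi_i\cdot X),\qquad h(\vartheta)=I_0\big(2\tau\cos(\vartheta/2)\big),
\]
where $I_0$ is the modified Bessel function. Since $I_0$ is even, $h$ is smooth and $2\pi$-periodic. It is not constant. The laminates of $e^U\mathbf I$ and of $e^{-U}\mathbf I$ in the direction $(1,0)$ both equal $A^*(\Lambda\xi_i\cdot X)$, where
\[
A^*(\vartheta)=\operatorname{diag}\big(1/h(\vartheta),\,h(\vartheta)\big).
\]

Let $\bar A^\xi$ be the laminate of $A^*$ in the direction $\nb=\xi/|\xi|$. Since $\det A^*=1$, in the frame $(\nb,\nb^\perp)$ we can write $A^*\eta\cdot\eta=A^*_\nb(\eta_\nb+\beta_*\eta_\perp)^2+\eta_\perp^2/A^*_\nb$, where $\beta_*=A^*\nb\cdot\nb^\perp/A^*_\nb$. Then \eqref{lam} gives
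\[
\bar A^\xi\eta\cdot\eta=\langle1/A^*_\nb\rangle^{-1}\big(\eta_\nb+\langle\beta_*\rangle\eta_\perp\big)^2+\langle1/A^*_\nb\rangle\,\eta_\perp^2 .
\]
Thus $\bar A^\xi$ has determinant one and depends continuously on $\nb$. Its entry $\bar A^\xi_{11}$ equals $1/\langle h\rangle$ for $\xi=(1,0)$ and $\langle1/h\rangle$ for $\xi=(0,1)$. These values differ by Jensen's inequality. We define $\lambda(\xi)=\exp(-2/\bar A^\xi_{11})$.

Consider the medium with conductivity $\bar A=\bar A^{\xi_i}$ on $\mathcal C_i$ and $e^\tau$ for $t>k$. Because $\det\bar A=1$, the change of variables
\[
\tilde t=\int_0^t\frac1{\bar A_{11}},\qquad\tilde\phi=\phi-\int_0^t\frac{\bar A_{12}}{\bar A_{11}}
\]
turns the energy on $0\le t\le k$ into the ordinary Dirichlet integral on a cylinder of length $\ell=\sum_i1/\bar A^{\xi_i}_{11}$. The medium is therefore equivalent to a disc of radius $e^{-\ell}$ and conductivity $e^\tau$ inside a coating of conductivity one. By \eqref{coat}, its polarizability is $z=z_0e^{-2\ell}=z_0\prod_i\lambda(\xi_i)$. For $\eb=(\cos\phi_0,\sin\phi_0)$, the energy $\pi(1-z)/(1+z)$ is attained by
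\[
w=\frac{e^{-\tilde t}+ze^{\tilde t}}{1+z}\cos(\tilde\phi-\phi_0),\qquad0\le t\le k,
\]
extended harmonically to the core. Since $|z|e^{\tilde t}\le|z_0|<1$, we have $\|w\|_{C^3(\mathcal C_i)}\le C$ for every $i$.

We now apply Lemma \ref{laminate} twice on each ring. First take $A=A^*$ and $\zeta=\Lambda\xi_i$, so that $\Lambda\le|\zeta|\le2\Lambda^2$. The energy increases by at most $C/\Lambda$, and the new test function has $C^2$ norm at most $C\Lambda^2$. Then take $A=e^{U(X,\vartheta)}\mathbf I$, $Y=C\Lambda^2$, and $\zeta=(\Lambda^9,0)$. The energy increases by at most $C\Lambda^4\Lambda^4/\Lambda^9=C/\Lambda$. The boundary values on each ring are unchanged, so the pieces form an admissible test function. Hence
\[
\Ec(U_{\pb,\qb},\eb)\le\pi\frac{1-z}{1+z}+\frac{Ck}\Lambda .
\]
For $-U_{\pb,\qb}$, the matrices $\bar A^{\xi_i}$ are the same and $z_0$ changes sign. This gives the second inequality in the definition of polarizability.
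\end{proof}

The function $\lambda$ distinguishes two directions at every scale, whereas a single Fourier mode does so at only boundedly many scales. The next lemma makes this precise.

\begin{lemma}[{\bf Dual Certificate}]
\label{cert}
There are constants $\gamma>0$ and $m_0\in\mathbb N$ such that, for every $k\ge1$, some $\nu:\Z^2\to\R$ supported in $[m_02^k]^2$ satisfies
\[
\sum_\xi\nu(\xi)=0,\qquad\sum_\xi|\nu(\xi)|\le2,\qquad\Big|\sum_\xi\nu(\xi)\lambda(\xi)\Big|\ge\gamma,\qquad\sup_{y}\Big|\sum_\xi\nu(\xi)e^{i\xi\cdot y}\Big|\le\frac Ck .
\]
\end{lemma}

\begin{proof}
Let $\gamma=|\lambda(1,0)-\lambda(0,1)|/2$. Let $Q_j$ and $Q_j'$ be the translates of $[2^j]^2$ by $((m_0-1)2^j,0)$ and $(0,(m_0-1)2^j)$. Choose $m_0$ so large that, for all $j$, $\lambda$ is within $\gamma/2$ of $\lambda(1,0)$ on $Q_j$ and within $\gamma/2$ of $\lambda(0,1)$ on $Q_j'$. Then
\[
\nu=\frac1k\sum_{j=1}^k4^{-j}\big(\one_{Q_j}-\one_{Q_j'}\big)
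\]
has the first three properties. At $y\in[-\pi,\pi]^2$, the Fourier transform of the $j$-th summand is at most $C2^j|y|$ in modulus, because the summand has mean zero. It is also at most $C/(2^j|y|)$, by summing a geometric series. The minimum of these two bounds has a bounded sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowall}]
Fix an integer $\Lambda_0>2/\gamma$ with $\Lambda_0\ge4$. For large $k$, put $\Lambda=\Lambda_0^k$, $r=\Lambda^{-10}$, $\mathcal A=[m_02^k]^2$, and $\mathcal B=[2m_02^k]^2\subset[\Lambda]^2$. Let $x_0$ be the center of $D_0$. For $\pb\in\mathcal A^k$ and $\qb\in\mathcal B^k$, let $u_{\pb,\qb}$ equal $U_{\pb,\qb}((\cdot-x_0)/r)$ on the disc of radius $r$ about $x_0$, and zero elsewhere.

Since $|\nabla_yU|\,dy=e^{-t}|\nabla_XU|\,dX$, and the jump circles have bounded total length, the total variation of $u_{\pb,\qb}$ is at most $Cr\Lambda^9\le B$. Hence $\|\delta_hu_{\pb,\qb}\|_1\le\min(B|h|,4\tau)\le B|h|^s$. By \eqref{beats}, we can write $u_{\pb,\qb}=u'_\pb+u''_\qb$ with $|u'_\pb|,|u''_\qb|\le\tau$. If $p_i\ne q_i$ for all $i$, Lemmas \ref{incl} and \ref{product} give
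\begin{equation}
\label{tensor}
F(u_{\pb,\qb})=F(0)+c_0r^2\Big(\prod_{i=1}^k\lambda(q_i-p_i)+O(k/\Lambda)\Big),\qquad c_0=2\pi z_0|\nabla v_0(x_0)|^2\ne0 .
\end{equation}

Regard $F$ as a matrix indexed by $\mathcal A^k\times\mathcal B^k$, and define
\[
\Wb_{\pb,\qb}=|\mathcal A|^{-k}\prod_{i=1}^k\nu(q_i-p_i).
\]
We have $\mathcal A+\operatorname{supp}\nu\subset\mathcal B$ and $\nu(0)=0$. The entries of $\Wb$ therefore sum to zero, their absolute values sum to at most $2^k$, and \eqref{tensor} holds on the support of $\Wb$. For large $k$, the entrywise inner product satisfies
\begin{equation}
\label{corr}
|\langle\Wb,F\rangle|\ge|c_0|r^2\big(\gamma^k-C2^kk/\Lambda\big)\ge e^{-Ck}.
\end{equation}
The matrix $(\nu(q-p))_{p\in\mathcal A,q\in\mathcal B}$ is a submatrix of a convolution operator on $\ell^2(\Z^2)$ of norm at most $C/k$. Hence the operator norm of $\Wb$ is at most $(C/k)^k|\mathcal A|^{-k}$.

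Let $\mu_k$ be the law of $u_{\pb,\qb}$ when $(\pb,\qb)$ is drawn uniformly with probability $1/2$, and proportionally to $|\Wb_{\pb,\qb}|$ otherwise. Let $\hat F$ be any function of $u$ whose matrix has rank at most $k^k$, and let $\varepsilon=\|F-\hat F\|_{\mu_k}$. The second half of $\mu_k$ gives
\[
|\langle\Wb,F-\hat F\rangle|\le2^{k+1}\varepsilon .
\]
Since $|F|\le C$ and $|\mathcal B|=4|\mathcal A|$, the first half shows that the Frobenius norm of $\hat F$ is at most $2^k|\mathcal A|^k(C+2\varepsilon)$. Its nuclear norm is at most $k^{k/2}$ times as large. By the duality of the operator and nuclear norms,
\[
|\langle\Wb,\hat F\rangle|\le(C/\sqrt k)^k(1+\varepsilon).
\]
Comparing these two bounds with \eqref{corr}, we find $k_0$ such that
\begin{equation}
\label{rank}
\|F-\hat F\|_{\mu_k}\ge e^{-Ck}\qquad\text{whenever }k\ge k_0\text{ and }\operatorname{rank}\hat F\le k^k .
\end{equation}

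Set $\mu_*=\sum_{k\ge k_0}2^{k_0-1-k}\mu_k$, which belongs to $\Pc$. Given a large $N$, take the smallest $k$ with $k^k\ge N$, so that $k\le C\log N/\log\log N$. Each feature
\[
\exp(i\omega_\ell(u_{\pb,\qb}))=\exp(i\omega_\ell(u'_\pb))\exp(i\omega_\ell(u''_\qb))
\]
has rank one. Thus \eqref{rank} applies to the integral $\hat F$ of any $N$-term Fourier model, and
\[
\|F-\hat F\|_{\mu_*}\ge2^{-k/2}e^{-Ck}\ge N^{-C/\log\log N}.
\]

For Lipschitz activations, take instead the smallest $k$ with $k^k\ge N^6$. Round each number $\omega_\ell(u'_\pb)\in[-\tau N,\tau N]$ to the nearest multiple of $N^{-3}$. This changes each entry of $\hat F$ by at most $1/N$. After rounding, the matrix of each neuron has at most $CN^4$ distinct rows, so the total rank is at most $CN^5\le k^k$. The proof of \eqref{rank} applies to any matrix indexed by $(\pb,\qb)$. Hence the error is at least $2^{-k/2}(e^{-Ck}-1/N)\ge N^{-C/\log\log N}$ for large $N$.
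\end{proof}

\section{Conclusion}

Random Fourier features learn the Darcy operator with discontinuous coefficients at mesh-independent rates, without any assumption that the operator belongs to an RKHS. The rate depends on whether the frequencies use the geometry of the grid. Symmetric frequencies are limited to $\exp(-\Theta(\sqrt{\log N}))$. Cauchy flight features converge algebraically for regular interfaces. For coefficients of bounded variation they attain $N^{-\Theta(1/\log\log N)}$, and training the frequencies can improve only the constant in the exponent.

These constants were not optimized, and we make no claim about performance at moderate $N$. The lower bounds use specially constructed distributions. For the thresholded Gaussian benchmark itself, we have proved the rate $N^{-c/\log\log N}$, and it remains open whether an algebraic rate holds. Lower bounds for $d\ge3$ and upper bounds for min-norm interpolation are also left for future work.

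\end{document}
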